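# Second-Order Secrecy Rates Beyond the Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order bounds of Yang, Schaefer and Poor for discrete memoryless wiretap channels do not meet in general, and they assume a unique optimal auxiliary variable. This paper studies channels without that uniqueness. We give a layered achievability bound for finite wiretap channels with positive secrecy capacity. We then find the exact second-order rate, for error probability $\epsilon$ and leakage $\delta$ with $\epsilon+\delta<1$, for one class of channels: a symmetric, strictly degraded payload channel together with a header that both receivers obtain or both lose. The answer is a variational problem over nonlinear functions of a Gaussian variable. For a four-input channel in this class, it strictly exceeds every mixture of the normal approximations given by optimal single-letter auxiliary variables.

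## I. Introduction

Alice sends a message $W$ to Bob over a discrete memoryless wiretap channel (DM-WTC) $P_{YZ|X}$. Bob observes $Y$ and Eve observes $Z$. Let $R^*(n,\epsilon,\delta)$ be the largest rate at blocklength $n$, error probability $\epsilon$ and total variation leakage $\delta$.

By the work of Wyner [3] and of Csiszár and Körner [4], the secrecy capacity is
$$C_S=\max_{V\to X\to YZ}\,[I(V;Y)-I(V;Z)].$$
We call a maximizing $V$ *optimal*. The strong converse holds when $\epsilon+\delta<1$ [6], [7]. Yang, Schaefer and Poor [1, Th. 9] showed that, up to $O(\log n/n)$,
$$C_S-\sqrt{\tfrac{V_1}{n}}\,Q^{-1}(\epsilon)-\sqrt{\tfrac{V_2}{n}}\,Q^{-1}(\delta)\le R^*(n,\epsilon,\delta)\le C_S^{\rm u}-\sqrt{\tfrac{V_c}{n}}\,Q^{-1}(\epsilon+\delta).\tag{1}$$
Here $V_1=\mathbb E\operatorname{Var}(\imath(V;Y)|V)$ and $V_2=\mathbb E\operatorname{Var}(\imath(V;Z)|V)$ for the optimal $V$. Further, $C_S^{\rm u}=\max I(X;Y|Z)$, and $V_c$ is the associated variance. Both maximizers are assumed unique. The sequel [2] closes the gap for semi-deterministic channels, and (1) is still used as the benchmark for others [8].

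Two recent papers treat neighbouring problems. For one-way key agreement with degraded observations, Cao [9] obtains exact second-order results in which the encoder randomizes a threshold that divides the reliability and secrecy budgets. For Wyner–Ziv coding, Zhou [10] shows that an encoder can gain by choosing among several optimal test channels according to the source type. In both papers the choice is made from what the encoder knows.

#### Contributions

We show that, when several auxiliary variables are optimal, a wiretap code can also adapt to channel fluctuations that Alice never observes.

- Theorem 2 is an achievability bound for DM-WTCs with $C_S>0$. It needs no uniqueness assumption.
- Theorem 6, the main result, gives the exact second-order rate of the symmetric, strictly degraded *header channels* of Definition 3, for all $\epsilon+\delta<1$.
- Corollary 8 exhibits a channel on which the lower bound in (1) is not tight, even after optimizing over $V$ and randomizing between codes. On this channel, the variance that governs the limit $\delta\to0$ is attained by no optimal single-letter $V$.

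Our remainder is $o(1/\sqrt n)$, which is weaker than that of (1). We do not prove a matching converse outside the class of header channels.

#### Notation

Alphabets are finite. Logarithms are natural except in the example of Section III-D. The Gaussian tail function is $Q$. We write $\imath(V;Y|U)=\log\frac{P(Y|U,V)}{P(Y|U)}$, and $d(\cdot,\cdot)$ for total variation distance. Conditional divergences are averaged over the conditioning variable. The symbols $O_P$ and $o_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in law.

## II. Channel Model and Secrecy Codes

**Definition 1.** An $(n,M,\epsilon,\delta)$ secrecy code has a uniform message $W\in\{1,\dots,M\}$, a randomized encoder $P_{X^n|W}$ and a decoder $\hat W(Y^n)$, such that
$$\mathbb P[\hat W\ne W]\le\epsilon,\qquad d(P_{WZ^n},P_WP_{Z^n})\le\delta .$$
The largest value of $\frac1n\log M$ over such codes is $R^*(n,\epsilon,\delta)$.

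Throughout, $\epsilon,\delta>0$ and $\epsilon+\delta<1$. All our second-order rates have the following form.

**Definition 2.** Let $\mathcal A$ be a class of pairs $(A,B)$ of real random variables. A number $r$ is *feasible* if there are finitely many pairs $(A_k,B_k)\in\mathcal A$ and a probability vector $(p_k)$ with
$$\sum_kp_k\,\mathbb P[A_k\le r]<\epsilon,\qquad \sum_kp_k\,\mathbb P[B_k\ge0]<\delta .$$
The supremum of the feasible numbers is $r(\mathcal A;\epsilon,\delta)$.

**Definition 3 (Header channel).** The input consists of a header $T\in\mathcal T$ and a payload $X$. A state $S\sim\mathrm{Bernoulli}(\kappa)$, with $0<\kappa<1$, is drawn independently of the input and is unknown to Alice. The public output $J$ equals $T$ if $S=1$ and is an erasure symbol if $S=0$. The payload passes through a channel $P_{YZ|XS}$. Bob observes $(J,Y)$ and Eve observes $(J,Z)$.

Let $\bar P$ denote the law of the payload outputs under a uniform payload, and put
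$$\imath_1=\log\frac{P(Y|X,S)}{\bar P(Y|S)},\qquad \imath_2=\log\frac{P(Z|X,S)}{\bar P(Z|S)} .$$
We require three conditions.

- **(A1) Symmetry.** For $j=1,2$, the law of $\imath_j$ given $(X,S)=(x,s)$ does not depend on $x$.
- **(A2) Strict degradedness.** $P_{YZ|XS}=P_{Y|XS}P_{Z|YS}$. Moreover, there is $\eta<1$ such that, in each state, the output laws of any two payload distributions satisfy $D(P_Z\|P'_Z)\le\eta D(P_Y\|P'_Y)$.
- **(A3) Nontrivial eavesdropper.** $\mathbb E\imath_2>0$.

The contraction in (A2) holds, for instance, if in each state some letter $z$ can be reached from every $y$.

Write $I_j=\mathbb E\imath_j$. For any auxiliary variable $V$,
$$\begin{aligned}I(V;JY)-I(V;JZ)=I_1-I_2&-[I(X;Y|V,J)-I(X;Z|V,J)]\\&-[D(P_{Y|J}\|\bar P)-D(P_{Z|J}\|\bar P)].\end{aligned}\tag{2}$$
By (A2), each bracket is at least $1-\eta$ times its first term. Both brackets vanish when $V=(V_0,X)$, with $X$ uniform and independent of an arbitrary pair $(V_0,T)$. Hence $C_S=I_1-I_2>0$, and the optimal auxiliary variable is not unique if $|\mathcal T|\ge2$.

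The second-order rate will depend on
$$t=\log|\mathcal T|,\qquad \sigma^2=\kappa(1-\kappa),\qquad v_j=\mathbb E\operatorname{Var}(\imath_j|S),$$
$$\alpha_j=\mathbb E[\imath_j|S=1]-\mathbb E[\imath_j|S=0].$$
Let $\mathcal F$ be the set of averages of ramps,
$$\psi(g)=c+\frac tN\sum_{i=1}^N\big[\min(g,b_i)-\min(g,a_i)\big],\qquad N\ge1,\quad c\in\mathbb R,\quad a_i\le b_i .\tag{3}$$
These functions are nondecreasing and $t$-Lipschitz. For independent $G\sim\mathcal N(0,\sigma^2)$ and $G'\sim\mathcal N(0,1)$, set
$$A_\psi=\psi(G)+\alpha_1G+\sqrt{v_1}\,G',\qquad B_\psi=\psi(G)+\alpha_2G+\sqrt{v_2}\,G' .\tag{4}$$

Over $n$ channel uses, let $K=\sum_iS_i$ and $G_n=(K-\kappa n)/\sqrt n$. Let $\Sigma_j$ be the sum of the $n$ values of $\imath_j$. By (A1), the law of $(G_n,\Sigma_j)$ does not depend on the input, and
$$\big(G_n,\,(\Sigma_j-nI_j)/\sqrt n\big)\Rightarrow\big(G,\ \alpha_jG+\sqrt{v_j}\,G'\big).\tag{5}$$

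## III. Main Results

### A. Achievability Bounds

Consider any DM-WTC with $C_S>0$. Call a pair $(A,B)$ *attainable* if, for all large $n$, there are a number $k_n\ge0$ and finite-valued variables $U\to V\to X^n$ such that
$$\frac{\imath(V;Y^n|U)-k_n-nC_S}{\sqrt n}\Rightarrow A,\qquad \frac{\imath(V;Z^n|U)-k_n}{\sqrt n}\Rightarrow B .$$
The first lemma combines resolvability coding [5] with randomization between codes, an idea also used in [2, Th. 10] and [9].

**Lemma 1.** If $C_S>0$ and every pair in $\mathcal A$ is attainable, then
$$\liminf_{n\to\infty}\sqrt n\,\big(R^*(n,\epsilon,\delta)-C_S\big)\ge r(\mathcal A;\epsilon,\delta).\tag{6}$$

*Proof:* See Appendix A.

An *optimal chain* is a Markov chain $U_0\to\dots\to U_m\to X\to YZ$, together with an index $0\le k<m$, such that:

- for every $j\ge1$, $U_{j-1}$ is a function of $U_j$ and $I(U_j;Z|U_{j-1})>0$;
- $I(U_j;Y|U_i)-I(U_j;Z|U_i)=C_S$ whenever $i\le k<j$.

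Let $(\xi_0,\dots,\xi_m)$ be centred Gaussian with covariances
$$\mathbb E\operatorname{Cov}\big(\log P(Y|U_i),\,\log P(Y|U_j)\,\big|\,U_m,X\big).$$
Define $(\zeta_0,\dots,\zeta_m)$ in the same way from $Z$.

**Theorem 2.** For a DM-WTC with $C_S>0$, the bound (6) holds when $\mathcal A$ consists of the pairs
$$A=\max_{j>k}(\xi_j-\rho_j)-\max_{i\le k}(\xi_i-\rho_i),\qquad B=\max_{j>k}(\zeta_j-\rho_j)-\max_{i\le k}(\zeta_i-\rho_i),$$
taken over all optimal chains and all $\rho\in\mathbb R^{m+1}$.

*Proof:* See Appendix B.

**Remark 1.** Take $m=1$, a constant $U_0$, and an optimal $U_1=V$ with $I(V;Z)>0$. This gives the second-order term of the lower bound in (1), with the variances conditioned on $(V,X)$ instead of $V$. These variances are no larger than $V_1$ and $V_2$. Longer chains place several superposition layers at their decoding thresholds, so that the noise decides which layer is used.

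On a header channel, we want to use a fraction of each header symbol. Time sharing would do this, but it adds variance because disjoint time slots are erased independently. The next lemma avoids that loss.

Observe each coordinate of $\mathbb F_q^m$ independently with probability $\kappa$, and let $K$ be the number observed. For a linear code $\mathcal D$, let $\operatorname{rk}\mathcal D$ be the dimension of its projection onto the observed coordinates. A *flag* is a sequence of linear codes
$$\{0\}=\mathcal D_0\subseteq\mathcal D_1\subseteq\dots\subseteq\mathcal D_N=\mathbb F_q^m .$$
Its increments $\Delta_j=\operatorname{rk}\mathcal D_j-\operatorname{rk}\mathcal D_{j-1}$ sum to $K$.

**Lemma 3.** For every finite field, every $N$ and every $\gamma>0$, there is a flag of some length $m$ with
$$\sum_{j=1}^N\operatorname{Var}(\Delta_j-K/N)\le\gamma m .$$

*Proof:* See Appendix C.

**Lemma 4.** On a header channel, $(A_\psi,B_\psi)$ is attainable for every $\psi\in\mathcal F$.

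*Proof:* See Appendix D.

**Remark 2.** The proof uses coset coding [12]. Building a prescribed information profile from ramp schemes is known in secret sharing [11], where the shares are large enough to be subdivided. Here the header alphabet is fixed, and Lemma 3 replaces that subdivision.

### B. Converse Bound

Every encoder for a header channel is dominated by a random member of $\mathcal F$.

**Lemma 5.** Consider a header channel and any sequence of laws of $(W,T^n,X^n)$. For every $\gamma>0$ and all large $n$, there is a random $\psi\in\mathcal F$, defined on an extension of the probability space, with the following properties. It takes finitely many values. It is independent of $(G_n,\Sigma_1)$ and is also independent of $(G_n,\Sigma_2)$. With probability at least $1-\gamma$,
$$\begin{aligned}\imath(W;J^nY^n)&\le\Sigma_1+\sqrt n\,(\psi(G_n)+\gamma),\\ \imath(W;J^nZ^n)&\ge\Sigma_2+\sqrt n\,(\psi(G_n)-\gamma).\end{aligned}\tag{7}$$

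*Proof:* See Appendix E.

**Remark 3.** Separating two likelihoods by a common threshold is also central to [9], where the threshold is fixed before the observation noise. In (7) it depends on the state count $G_n$. Lemmas 4 and 5 together determine the forms this dependence can usefully take.

### C. Asymptotic Analysis

**Theorem 6.** For every header channel and all $\epsilon,\delta>0$ with $\epsilon+\delta<1$,
$$R^*(n,\epsilon,\delta)=C_S+\frac{r^*(\epsilon,\delta)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),$$
where
$$r^*(\epsilon,\delta)=r\big(\{(A_\psi,B_\psi):\psi\in\mathcal F\};\epsilon,\delta\big)$$
is finite.

*Proof:* See Appendix F.

If $|\mathcal T|=1$, then $\mathcal F$ contains only constants, and $r^*$ is a randomized normal approximation of the kind found in [9]. This case includes the binary symmetric wiretap channel with crossover probabilities $p_1<p_2<1/2$.

For small $\epsilon$ and $\delta$, the leading behaviour of $r^*$ is explicit. Put
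$$V_j(u)=v_j+\sigma^2(\alpha_j+u)^2 .$$

**Corollary 7.** For every header channel there is a constant $c_0$ such that, for all $\epsilon,\delta\in(0,1/4]$,
$$0\le r^*(\epsilon,\delta)+\min_{0\le u\le t}\Big[\sqrt{V_1(u)}\,Q^{-1}(\epsilon)+\sqrt{V_2(u)}\,Q^{-1}(\delta)\Big]\le c_0 .$$

*Proof:* See Appendix G.

### D. Example and Discussions

Let $T$ and $X$ be bits, and let $\kappa=1/2$. In state 1, both receivers obtain only $T$. In state 0, Bob obtains $X$, and Eve obtains $X$ through an erasure channel with erasure probability $1/2$. Measured in bits,
$$C_S=\tfrac14,\quad t=1,\quad \sigma^2=\tfrac14,\quad \alpha_1=-1,\quad \alpha_2=-\tfrac12,\quad v_1=0,\quad v_2=\tfrac18 .$$
For $\tau\in[-\infty,\infty]$, define
$$\delta_r(\tau)=\mathbb P\big[r+\min(G,\tau)-G/2+G'/\sqrt8\ge0\big].$$
Let $\bar\delta_r:[0,1]\to[0,1]$ be the lower convex envelope of the curve $\tau\mapsto(Q(2\tau),\delta_r(\tau))$.

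For comparison, let $\mathcal A_{\rm N}$ consist of the pairs $(c+\sqrt{V_1}G',\,c+\sqrt{V_2}G')$, where $c\in\mathbb R$ and $(V_1,V_2)$ are the variances in (1) for any optimal $V$. Thus $r(\mathcal A_{\rm N};\epsilon,\delta)$ is the best coefficient obtainable by mixing the normal approximations behind (1).

**Corollary 8.** For this channel and $\epsilon+\delta<1$:

1. $r^*(\epsilon,\delta)=\sup\{r:\bar\delta_r(\epsilon)<\delta\}$, and Theorem 2 attains this value.
2. $r^*(\epsilon,\delta)>r(\mathcal A_{\rm N};\epsilon,\delta)$.
3. For fixed $\epsilon\le1/4$ and $\delta\to0$, we have $r^*(\epsilon,\delta)=-\sqrt{1/8}\,Q^{-1}(\delta)+O(1)$. Every optimal single-letter $V$ has $V_2>1/8$.

*Proof:* See Appendix H.

The optimal functions here have the form $c+\min(g,\tau)$. When many slots are in state 1, Bob loses payload bits, and the header makes up the loss. Once $g$ exceeds $\tau$, the code gives up on Bob and the header releases nothing further, which protects the message from Eve.

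Header channels are a restricted class, and the exact second-order rate of a general DM-WTC with several optimal auxiliary variables is not settled here. Corollary 8 shows that it cannot always be obtained by optimizing and mixing the lower bound in (1).

## Appendix

We use four standard facts.

**(F1)** Let $\ell=\log[P(O|C)/\tilde P(O|C)]$, where $P$ is the true conditional law of $O$ given $C$ and $\tilde P$ is any conditional law. Then $\mathbb P[\ell\le-\gamma]\le e^{-\gamma}$. By Pinsker's inequality, $\mathbb E|\ell|\le\mathbb E\ell+\sqrt{2\mathbb E\ell}$.

**(F2)** If $O$ lies in a fixed finite alphabet, then $\mathbb E|\log P(O|C)|^3$ is bounded uniformly over all joint laws of $(O,C)$.

**(F3)** (Efron–Stein [13].) Let $f$ be a function of independent variables, and let $f_i$ not depend on the $i$th one. Then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

**(F4)** The span of $\nu$ independent uniform vectors in $\mathbb F_q^{\,h}$ has dimension $\min(\nu,h)-\theta$, where $\theta\ge0$ and $\mathbb Eq^\theta\le2$. This follows by counting the expected number of kernel vectors of the random matrix or of its transpose.

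### A. Proof of Lemma 1

Fix a feasible $r$ and one of the pairs $(A,B)$ in its mixture. Put $M=\lceil e^{nC_S+r\sqrt n}\rceil$ and $M'=\lceil e^{k_n}\rceil$. Draw $U$, and then draw $M'$ codewords for each message independently from $P_{V|U}$. The encoder chooses one codeword of the message uniformly and applies $P_{X^n|V}$.

Threshold decoding has mean error probability at most
$$\mathbb P[\imath(V;Y^n|U)\le\log(nMM')]+1/n .$$

To bound the leakage, split each $P_{Z^n|W=w}$ into the contribution from $\imath(V;Z^n|U)\le\log(M'/n)$ and a remainder. The remainders contribute at most their average mass. Given $U$, the first parts are i.i.d. over $w$, and their variance at $z^n$ is at most $P(z^n|U)^2/n$. By Cauchy–Schwarz, the mean leakage is therefore at most
$$\mathbb P[\imath(V;Z^n|U)>\log(M'/n)]+1/(2\sqrt n).$$
The upper limits of these two bounds are at most $\mathbb P[A\le r]$ and $\mathbb P[B\ge0]$.

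Now average over the mixture. By Carathéodory's theorem, the resulting pair of mean error and mean leakage is a convex combination of the pairs of three fixed codes. Alice chooses among these codes independently of $W$. She announces her choice in a preamble of length $\lceil n^{1/4}\rceil$, which Bob decodes with vanishing error because $C_S>0$. By convexity of total variation, the leakage is at most the average leakage of the three codes. The preamble costs $o(\sqrt n)$ nats, so (6) follows. ∎

### B. Proof of Theorem 2

We show that each pair is attainable. Choose a joint type of $(U_m,X)$ within $O(1/n)$ of the given law and with the same support. Put
$$R_j=-nH(Z|U_j)+\sqrt n\,\rho_j .$$
For large $n$, this is increasing in $j$.

Grow a random tree from a sequence $u_a^n$ down to level $b$ as follows. Each node at level $j-1$ has $\lceil e^{R_j-R_{j-1}}\rceil$ children, drawn independently and uniformly from its conditional type class. The tree induces an input law: choose a uniform leaf, and draw the remaining sequences, ending with $X^n$, uniformly from their conditional type classes.

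For $O=Y$ or $O=Z$, let $\ell_j=\sum_i\log P_{O|U_j}(O_i|U_{j,i})$ along the chosen path. We claim that
$$\log P(O^n|\text{tree})=R_a+\max_{a\le j\le b}(\ell_j-R_j)+O_P(\log n).\tag{8}$$

For the upper bound, condition on the path and on $O^n$. The leaves whose last common node with the path is at level $j$ form a fraction at most $e^{R_a-R_j}$ of all leaves. Each has expected likelihood at most $n^{O(1)}e^{\ell_j}$, because the uniform law on a conditional type class is at most $n^{O(1)}$ times the product law. Markov's inequality gives the upper bound.

For the lower bound, the subtree below the chosen node at level $j$ has weight at least $2^{-m}e^{R_a-R_j}$. By (F1), its output likelihood is at least $e^{\ell_j}/n$ with probability at least $1-1/n$. This proves (8).

Let $U$ be a tree from level $0$ to level $k$. Let $V$ consist of $U$, a uniform leaf of $U$, a sequence $U_{k+1}^n$ drawn from that leaf's conditional type class, and a tree grown from $U_{k+1}^n$ to level $m$. The laws of $X^n$ given $U$ and given $V$ are those induced by the two trees. By (8),
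$$\imath(V;O^n|U)=R_{k+1}-R_0+\max_{j>k}(\ell_j-R_j)-\max_{i\le k}(\ell_i-R_i)+O_P(\log n).$$

The path has a fixed joint type. Hence the vector with entries $(\ell_j+nH(O|U_j))/\sqrt n$ converges in law to $\xi$ for $O=Y$ and to $\zeta$ for $O=Z$. By optimality of the chain, $H(Z|U_j)-H(Y|U_j)$ takes one value for $j\le k$ and a value larger by $C_S$ for $j>k$. The pair is therefore attainable with $k_n=R_{k+1}-R_0$, and Lemma 1 applies. ∎

### C. Proof of Lemma 3

Let $\mathcal M$ be the closure of the set of matrices $m^{-1}\operatorname{Cov}(\Delta_1,\dots,\Delta_N)$ over all flags. Let $\Theta$ be a centred Gaussian vector with covariance in $\mathcal M$. Fix $1\le j<N$ and $x>0$, and let
$$\chi=(\Theta_j-x)^+\qquad\text{or}\qquad \chi=(-\Theta_{j+1}-x)^+ .$$
We claim that replacing $(\Theta_j,\Theta_{j+1})$ by $(\Theta_j-\chi,\Theta_{j+1}+\chi)$ gives another covariance matrix in $\mathcal M$.

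By continuity, it suffices to start from an actual flag. We may assume that $\chi$ is not identically zero. Take a direct sum of many copies of the flag, of total length $n$. Its centred increments, divided by $\sqrt n$, converge to $\Theta$ and have bounded fourth moments.

- For the first choice of $\chi$, replace $\mathcal D_j$ by the span of $\mathcal D_{j-1}$ and $\nu=\lceil\mathbb E\Delta_j+x\sqrt n\rceil$ random vectors of $\mathcal D_j$. The new $j$th increment is $\Delta_j-(\Delta_j-\nu)^+-\theta$.
- For the second choice, replace $\mathcal D_j$ by the span of $\mathcal D_j$ and $\nu=\lceil\mathbb E\Delta_{j+1}-x\sqrt n\rceil$ random vectors of $\mathcal D_{j+1}$. Here $\nu>0$ for large $n$, since $\Delta_{j+1}$ is nonnegative and nonconstant in each copy. The new $j$th increment is $\Delta_j+\nu-(\nu-\Delta_{j+1})^+-\theta$.

In both cases the codes remain nested, and $\Delta_j+\Delta_{j+1}$ is unchanged. By (F4), the vectors can be fixed so that $\mathbb E\theta^2=O(1)$. Letting $n\to\infty$ proves the claim.

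Now choose a matrix of minimal trace in $\mathcal M$. One exists because $\mathcal M$ is a closed set of positive semidefinite matrices. Minimality and the claim give
$$\operatorname{Cov}(\chi,\Theta_j-\Theta_{j+1})\le\operatorname{Var}\chi .$$
Write $\chi=(\Theta'-x)^+$, where $\Theta'$ is $\Theta_j$ or $-\Theta_{j+1}$. By Gaussian integration by parts, the left side equals
$$\mathbb P[\Theta'>x]\,\operatorname{Cov}(\Theta',\Theta_j-\Theta_{j+1}).$$
If $\Theta'$ is nondegenerate, then $\mathbb E\chi^2=o(\mathbb P[\Theta'>x])$ as $x\to\infty$. Hence $\operatorname{Cov}(\Theta',\Theta_j-\Theta_{j+1})\le0$, and this also holds trivially if $\Theta'=0$.

Adding the inequalities for the two choices of $\Theta'$ gives $\operatorname{Var}(\Theta_j-\Theta_{j+1})=0$. All coordinates of $\Theta$ are therefore equal to their average. Any flag whose normalized covariance is close enough to this matrix proves the lemma. ∎

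### D. Proof of Lemma 4

First let $\mathcal T=\mathbb F_q$. Sort the $a_i$ and the $b_i$ in (3) separately in decreasing order. This preserves both $\psi$ and the inequalities $a_i\le b_i$.

When $\gamma<\sigma^2/N^2$, each increment in Lemma 3 is nonconstant and so has positive mean. Take direct sums of such flags, add any leftover coordinates to $\mathcal D_N$ only, and let $\gamma\to0$ slowly. This gives flags of every large length $n$ with
$$\Delta_j=\mathbb E\Delta_j+\sqrt n\,G_n/N+o_P(\sqrt n),\qquad \mathbb E\Delta_j/\sqrt n\to\infty .$$

For each $j$, draw $\nu_j=\lceil\mathbb E\Delta_j+\sqrt n\,b_j/N\rceil$ independent uniform vectors from $\mathcal D_j$. Let $\mathcal C$ be the span of all of them. By (F4), adding the vectors of level $j$ changes the current rank $h$ to $\min(h+\nu_j,\operatorname{rk}\mathcal D_j)-O_P(1)$. Therefore
$$\begin{aligned}\operatorname{rk}\mathcal C&=\min_{0\le j\le N}\Big[\sum_{i\le j}\Delta_i+\sum_{i>j}\nu_i\Big]+O_P(1)\\&=\kappa n+\frac{\sqrt n}N\sum_i\min(G_n,b_i)+o_P(\sqrt n).\end{aligned}$$
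The last step uses the ordering of the $b_i$. Keeping only $\lceil\mathbb E\Delta_j+\sqrt n\,a_j/N\rceil$ vectors at level $j$ gives a subcode $\mathcal C'$, which satisfies the same formula with $a_i$ in place of $b_i$.

Let $U=(\mathcal C,\mathcal C')$. Let $V$ consist of $U$, a uniform coset of $\mathcal C'$ in $\mathcal C$, and an independent uniform payload $X^n$. Draw $T^n$ uniformly from the coset. Then
$$\begin{aligned}\imath(V;J^nY^n|U)&=\Sigma_1+t(\operatorname{rk}\mathcal C-\operatorname{rk}\mathcal C')\\&=\Sigma_1+\sqrt n\,(\psi(G_n)-c)+o_P(\sqrt n).\end{aligned}$$
The same holds for Eve with $\Sigma_2$. By (5), the pair is attainable with $k_n=nI_2-c\sqrt n$, which is eventually positive by (A3).

For a general $\mathcal T$, identify it with a product of prime fields and apply the construction independently to each factor. ∎

### E. Proof of Lemma 5

Write $\Omega=(W,T^n,X^n)$, $\imath_Y=\imath(W;J^nY^n)$ and $\imath_Z=\imath(W;J^nZ^n)$.

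Generate the states from a uniform permutation $\pi$ and an independent binomial variable $K$, by setting $S_i=\mathbf 1\{\pi(i)\le K\}$. Call $\pi(i)$ the *order* of position $i$. For every position $i$ and both states $s$, also draw a spare output pair $(Y'_{i,s},Z'_{i,s})$ from $P(\cdot|X_i,s)$.

Let $\Xi$ consist of $\Omega$, $\pi$ and the spare outputs. By (A1), $\Xi$ is independent of $(G_n,\Sigma_j)$ for each $j$. It thus suffices to construct $\psi$ as a function of $\Xi$.

Define
$$F_Y=\log\frac{P(J^n,Y^n|W,S^n)}{\prod_iP(Y_i|X_i,S_i)},\qquad \Gamma_Y=\log\frac{P(J^n,Y^n|S^n)}{\prod_i\bar P(Y_i|S_i)},$$
and define $F_Z,\Gamma_Z$ likewise. Then $\imath_Y=\Sigma_1+F_Y-\Gamma_Y$ and $\imath_Z=\Sigma_2+F_Z-\Gamma_Z$. By degradedness,
$$F_Z-F_Y=\log\frac{P(Y^n|Z^n,X^n,S^n)}{P(Y^n|Z^n,W,J^n)},\qquad \Gamma_Y-\Gamma_Z=\log\frac{P(Y^n|Z^n,J^n)}{\bar P(Y^n|Z^n,S^n)} .$$
Fact (F1) applies to both differences. With $\Phi=F_Y-\Gamma_Z$, we obtain
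$$\imath_Y\le\Sigma_1+\Phi+O_P(1),\qquad \imath_Z\ge\Sigma_2+\Phi-O_P(1).\tag{9}$$
Let $\Lambda$ be the sum of the two differences, so that $\mathbb E\Lambda=nC_S-\mathbb E\imath_Y+\mathbb E\imath_Z$. Steps 1–4 assume that $\mathbb E\Lambda=o(n)$. Step 5 removes this assumption.

**Step 1: consequences of the contraction.** Condition on $S^n=s^n$. For $\mathcal I\subseteq[n]$, put
$$f_Y(\mathcal I)=I(X^n;Y_{\mathcal I}|W,J^n),\qquad d_Y(\mathcal I)=D(P_{Y_{\mathcal I}|J^n}\|\bar P),$$
and define $f_Z,d_Z$ likewise. Then
$$\lambda(s^n):=\mathbb E[\Lambda|S^n=s^n]=(f_Y-f_Z)([n])+(d_Y-d_Z)([n]).$$
We claim that
$$(f_Y-f_Z)(\mathcal I)\ge(1-\eta)\sum_{i\in\mathcal I}\big[f_Y(\mathcal I)-f_Y(\mathcal I\setminus i)\big],\tag{10}$$
$$(d_Y-d_Z)(\mathcal I)\ge(1-\eta)\sum_{i\in\mathcal I}\big[d_Z(\mathcal I)-d_Z(\mathcal I\setminus i)\big].\tag{11}$$

Replace $Z_i$ by $Y_i$ one position at a time. Let $C_i$ consist of $J^n$, the outputs $Y_l$ with $l<i$, and the outputs $Z_l$ with $l>i$, where $l\in\mathcal I$. The left sides of (10) and (11) telescope into sums of, respectively,
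$$I(X_i;Y_i|W,C_i)-I(X_i;Z_i|W,C_i)\quad\text{and}\quad D(P_{Y_i|C_i}\|\bar P)-D(P_{Z_i|C_i}\|\bar P).$$
By (A2), these are at least $(1-\eta)I(X_i;Y_i|W,C_i)$ and $(1-\eta)D(P_{Z_i|C_i}\|\bar P)$. By degradedness, changing all outputs in $C_i$ to $Y$ can only decrease the first quantity, and changing them all to $Z$ can only decrease the second. This proves (10) and (11). In particular, both parts of $\lambda(s^n)$ are nonnegative.

**Step 2: the payload noise has a negligible effect on $\Phi$.** Given $(\Omega,S^n)$, the payload outputs at different positions are independent. Omitting the $i$th payload output changes $F_Y$ and $\Gamma_Z$, up to sign, by
$$\log\frac{P(Y_i|X_i,S_i)}{P(Y_i|Y_{[n]\setminus i},W,J^n)}\quad\text{and}\quad\log\frac{P(Z_i|Z_{[n]\setminus i},J^n)}{\bar P(Z_i|S_i)} .$$
By (10) and (11), the means of these $2n$ variables sum to $o(n)$. By (F1), so do their absolute means. By (F2) and the inequality $\mathbb E\ell^2\le(\mathbb E|\ell|\,\mathbb E|\ell|^3)^{1/2}$, so do their second moments.

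Fact (F3) now gives $\mathbb E\operatorname{Var}(\Phi|\Omega,S^n)=o(n)$. Evaluating $\Phi$ on the spare outputs $(Y'_{i,S_i},Z'_{i,S_i})$ therefore changes it by $o_P(\sqrt n)$. In Steps 3 and 4 we use the spare outputs and drop the primes.

**Step 3: dependence on the state count.** Fix $\omega>0$ and an integer $N$. Put $m=\lfloor\omega\sqrt n/N\rfloor$ and $k_j=\lfloor\kappa n\rfloor+jm$ for $|j|\le N$. Let $\mathcal B$ be the set of positions with order in $(k_{-N},k_N]$.

Let $O_Y$ consist of $(T_i,Y_{i,1})$ at the positions of order at most $k_{-N}$, and of $Y_{i,0}$ at the positions of order above $k_N$. Define $O_Z$ likewise. Let $T[k]$ denote the header symbols with order in $(k_{-N},k]$, and set
$$h_1(k)=-\log P(T[k]\,|\,O_Z,\pi),\qquad h_2(k)=-\log P(T[k]\,|\,O_Y,W,\pi).$$
These functions are nondecreasing and are determined by $\Xi$.

On the event $k_{-N}\le K\le k_N$, the chain rule gives
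$$\Phi=c(\Xi)+h_1(K)-h_2(K)-\ell_1-\ell_2 .\tag{12}$$
Here $c(\Xi)$ collects the terms from outside $\mathcal B$, and
$$\ell_1=\log\frac{P(Z_{\mathcal B}|Z_{\mathcal B^c},J^n,\pi)}{\prod_{i\in\mathcal B}\bar P(Z_i|S_i)},\qquad \ell_2=\log\frac{\prod_{i\in\mathcal B}P(Y_i|X_i,S_i)}{P(Y_{\mathcal B}|Y_{\mathcal B^c},W,J^n,\pi)} .$$

We show that $\ell_1$ and $\ell_2$ are $o_P(\sqrt n)$ on this event. Condition on a state sequence $s^n$ in the event. Each state occupies a positive fraction of the positions, and $\mathcal B$ contains a uniformly random set of $O(\sqrt n)$ positions of each state.

Given $\pi$, the mean of $\ell_1$ is
$$d_Z([n])-d_Z(\mathcal B^c)\le\sum_{i\in\mathcal B}\big[d_Z([n])-d_Z([n]\setminus i)\big],$$
by the chain rule and convexity of divergence. By (11), its average over $\pi$ is $O(\lambda(s^n)/\sqrt n)$.

Given $\pi$, the mean of $\ell_2$ is
$$f_Y([n])-f_Y(\mathcal B^c)\le\sum_{i\in\mathcal B}\big[f_Y(\mathcal B^c\cup i)-f_Y(\mathcal B^c)\big].$$
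Let $i$ be the position with a specified order in $(k_{-N},k_N]$, and let $\mathcal I=\mathcal B^c\cup i$. Given $\mathcal I$, the position $i$ is uniform among the positions of $\mathcal I$ that have its state. Moreover,
$$(f_Y-f_Z)(\mathcal I)\le\lambda(s^n)+|\mathcal B|\log|\mathcal Z| .$$
By (10), each summand has mean $O((\lambda(s^n)+\sqrt n)/n)$. The mean of $\ell_2$ is therefore $O(\lambda(s^n)/\sqrt n+1)$.

Averaging over $s^n$ and applying (F1) shows that both terms are $o_P(\sqrt n)$ on the event.

**Step 4: the shape of $h_1$ and $h_2$.** Define the slopes
$$x_j=\frac{h_1(k_j)-h_1(k_{j-1})}m,\qquad y_j=\frac{h_2(k_j)-h_2(k_{j-1})}m .$$
We claim that, up to errors $o_P(1)$,
$$t\ge x_j\ge y_j\ge0,\qquad x_j\ge x_{j+1},\qquad y_j\ge y_{j+1}.\tag{13}$$
The bound $y_j\ge0$ is immediate. The bound $x_j\le t$ follows from (F1) with a uniform reference law. The bound $x_j\ge y_j$ also follows from (F1), since by degradedness the probabilities defining $h_2$ do not change when $O_Z$ is added to the conditioning.

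To prove monotonicity, let $\mathcal B_j$ be the set of positions with order in $(k_{j-1},k_j]$. For $\mathcal I\subseteq\mathcal B_j\cup\mathcal B_{j+1}$, put
$$\varphi(\mathcal I)=-\log P(T_{\mathcal I}\,|\,T[k_{j-1}],O_Z,\pi).$$
Then $mx_j=\varphi(\mathcal B_j)$, and (F1) gives $mx_{j+1}\le\varphi(\mathcal B_{j+1})+O_P(1)$.

Pair the $l$th position of $\mathcal B_j$ with the $l$th position of $\mathcal B_{j+1}$. Condition on these unordered pairs, on the rest of $\pi$, and on $T^n$ and $O_Z$. The function $\varphi$ is then fixed, and $m$ independent fair bits assign the members of the pairs to the two blocks. Omitting one position changes $\varphi$ by the logarithm of a conditional probability of one header symbol.

By (F2) and (F3), both $\varphi(\mathcal B_j)$ and $\varphi(\mathcal B_{j+1})$ lie within $O_P(\sqrt m)$ of their common conditional mean. Hence $x_{j+1}\le x_j+o_P(1)$. The same argument, with $(O_Y,W)$ in place of $O_Z$, applies to $y_j$. This proves (13).

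The vector $(x,y)$ is thus within $o_P(1)$ of the compact polytope defined by (13). Take the nearest point of the polytope and round its coordinates down to multiples of $t/N$. The result $(\hat x,\hat y)$ still satisfies (13). If $t=0$, no rounding is needed.

Use the coordinate $g=(k-\kappa n)/\sqrt n$. For $1\le i\le N$, let $b_i$ be the right endpoint of the last grid cell with $\hat x_j\ge it/N$, or the left endpoint of the grid if there is no such cell. Define $a_i$ in the same way from $\hat y$. Then $a_i\le b_i$, and the function (3) has slope $\hat x_j-\hat y_j$ on cell $j$.

Choose its constant to be $c(\Xi)/\sqrt n$. Since $h_1$ and $h_2$ are monotone, (12) gives
$$\big|\Phi/\sqrt n-\psi(G_n)\big|\le O(\omega t/N)+o_P(1)$$
on the event $k_{-N}\le K\le k_N$. Choose $\omega$ large and then $N$ large. Together with (9) and Step 2, this proves the lemma when $\mathbb E\Lambda=o(n)$.

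**Step 5: arbitrary encoders.** Put $\mu_Y=\mathbb E[\imath_Y|\Omega]$ and $\mu_Z=\mathbb E[\imath_Z|\Omega]$. Omitting one channel output changes either information density by a difference of two logarithms covered by (F2). By (F3),
$$\imath_Y=\mu_Y+O_P(\sqrt n),\qquad \imath_Z=\mu_Z+O_P(\sqrt n).$$
Let $\mathcal E=\{\mu_Y-\mu_Z\ge nC_S-n^{3/4}\}$. This event is determined by $\Omega$. On $\mathcal E^c$, the constant function
$$\psi=(\mu_Z-nI_2-n^{2/3})/\sqrt n$$
satisfies (7), except on an event of vanishing probability. This suffices for those $n$ with $\mathbb P[\mathcal E]\le\gamma/2$.

For the remaining $n$, let $P'=P(\cdot|\mathcal E)$. This changes the law of $\Omega$ but not the channel. For any variable $O$, the quantity $\log[P'(O)/P(O)]$ is at most $\log(2/\gamma)$, and by (F1) it has bounded absolute mean under $P'$. The information densities computed under $P'$ therefore differ from $\imath_Y$ and $\imath_Z$ by $O(1)$ in $L^1(P')$.

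It follows that the version of $\Lambda$ defined from $P'$ has mean at most $n^{3/4}+O(1)$. On $\mathcal E$, use the function $\psi$ that Steps 1–4 provide for $P'$, with $\gamma/2$ in place of $\gamma$. The combined $\psi$ is a function of $\Xi$ and satisfies (7) with the required probability. ∎

### F. Proof of Theorem 6

Constant functions $\psi$ show that $r^*>-\infty$. Also,
$$\mathbb P[A_\psi\le r]+\mathbb P[B_\psi\ge0]\ge\mathbb P[A_\psi-B_\psi\le r].$$
The right side does not depend on $\psi$ and tends to 1 as $r\to\infty$. Hence $r^*<\infty$. Achievability follows from Lemmas 1 and 4.

For the converse, suppose that codes with $\log M\ge nC_S+r_0\sqrt n$ exist for infinitely many $n$. The Verdú–Han bound [14] and the definition of total variation give
$$\epsilon\ge\mathbb P[\imath_Y\le\log(M/n)]-\tfrac1n,\qquad \delta\ge\mathbb P[\imath_Z>\log n]-\tfrac1n .$$

Apply Lemma 5 and add $\sqrt n\,I_2-3\gamma$ to the resulting $\psi$. The variables in (5) are independent of $\psi$, and they can be coupled to their limits with error $o_P(1)$. Since every $\psi$ is $t$-Lipschitz, for large $n$ we get
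$$\mathbb P[A_\psi\le r_0-6\gamma]\le\epsilon+3\gamma,\qquad \mathbb P[B_\psi\ge0]\le\delta+3\gamma ,$$
where $\psi$ is independent of $(G,G')$. Thus every $r<r_0$ is feasible for $(\epsilon+\gamma,\delta+\gamma)$, for every $\gamma>0$.

It remains to show that $r-2\rho$ is feasible for $(\epsilon,\delta)$, for every $\rho>0$. Let $\mathcal P_r$ be the closure of the set of points $(\mathbb P[A_\psi\le r],\mathbb P[B_\psi\ge0])$. It is compact and contains $(1,0)$ and $(0,1)$.

Suppose that $r-2\rho$ is not feasible. By separation of convex sets, there are $\lambda_1,\lambda_2\ge0$, not both zero, with
$$\lambda_1e_1+\lambda_2e_2\ge\mu:=\lambda_1\epsilon+\lambda_2\delta>0\qquad\text{on }\mathcal P_{r-2\rho}.$$
The points $(1,0)$ and $(0,1)$ show that both weights are positive.

Let $L>0$ be a common Lipschitz constant of all $A_\psi$ and $B_\psi$, viewed as functions of the standard Gaussian vector $(G/\sigma,G')$. Put $\phi(p)=Q(Q^{-1}(p)+\rho/L)$. Gaussian isoperimetry [13] states that $\mathbb P[f\le x-\rho]\le\phi(\mathbb P[f\le x])$ for every $L$-Lipschitz $f$. Replacing $\psi$ by $\psi-\rho$ therefore shows that every $(e_1,e_2)\in\mathcal P_r$ satisfies
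$$\lambda_1e_1+\lambda_2e_2\ge\lambda_1\phi(e_1)+\lambda_2\phi(e_2)\ge\mu .\tag{14}$$

By compactness, some convex combination of points of $\mathcal P_r$ is at most $(\epsilon,\delta)$ in both coordinates. Every point with positive weight in it must give equality throughout (14). Since $\phi(p)<p$ on $(0,1)$, such a point lies in $\{0,1\}^2$. It is not $(0,0)$, because $\mu>0$. Hence $\epsilon+\delta\ge1$, a contradiction. We conclude that $r_0\le r^*(\epsilon,\delta)$. ∎

### G. Proof of Corollary 7

The inequalities in Definition 2 are strict and concern closed half-lines. Adding pointwise limits of members of $\mathcal F$ therefore does not change $r^*$. These limits include the functions $c+ug$ with $u\in[0,t]$, which give the lower bound.

For the upper bound, let $r$ be feasible. Some component $\psi$ of its mixture satisfies $\mathbb P[A_\psi\le r]<2\epsilon$ and $\mathbb P[B_\psi\ge0]<2\delta$.

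Put $a=Q^{-1}(\epsilon)$. A planar disc of radius 4 whose centre has norm at most $a$ has standard Gaussian measure at least $2\epsilon$. Indeed, it contains either the disc of radius 2 about the origin, whose measure exceeds $1/2$, or a disc of radius 2 inside $\{\|z\|\le a\}$, whose measure is at least $2e^{-a^2/2}$.

Each such disc therefore contains a point where $A_\psi>r$. Hence $A_\psi(z)\ge r-4L$ whenever $\|z\|\le Q^{-1}(\epsilon)$. In the same way, $B_\psi(z')\le4L$ whenever $\|z'\|\le Q^{-1}(\delta)$.

Every difference quotient of $\psi$ lies in $[0,t]$. With $w_j(u)=(\sigma(\alpha_j+u),\sqrt{v_j})$, it follows that
$$r-8L\le\min_{z,z'}\ \max_{0\le u\le t}\big[\langle z,w_1(u)\rangle-\langle z',w_2(u)\rangle\big],$$
where $z$ and $z'$ range over the two balls above. The bracket is affine in $u$ and in $(z,z')$, so the minimum and maximum can be exchanged. Since $\|w_j(u)\|^2=V_j(u)$, the result follows with $c_0=8L$. ∎

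### H. Proof of Corollary 8

*Part 1.* For $\psi\in\mathcal F$, the function $\psi(g)-g$ is continuous and nonincreasing, and its range is $\mathbb R$. Let $\tau$ be the smallest solution of $\psi(\tau)-\tau=r$. Then $\mathbb P[A_\psi\le r]=Q(2\tau)$. The slope bounds give $\psi(g)\ge r+\min(g,\tau)$, so $\mathbb P[B_\psi\ge0]\ge\delta_r(\tau)$. Since $\bar\delta_r$ is nonincreasing, feasibility of $r$ implies $\bar\delta_r(\epsilon)<\delta$.

Conversely, suppose that $\bar\delta_r(\epsilon)<\delta$. The curve is continuous, so some mixture of finite values of $\tau$ has coordinates strictly below $(\epsilon,\delta)$. The functions $r+\min(g,\tau)$ are limits of members of $\mathcal F$, and they make every $r'<r$ feasible.

These functions also arise from Theorem 2. Take $k=1$, a constant $U_0$, $U_1=T$ and $U_2=(T,X)$, with a uniform input.

*Part 2.* For an optimal $V$, all four bracketed terms in (2) vanish. Hence, with $\ell=\imath(V;T)$,
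$$\imath(V;JY)=\imath_1+S\ell,\qquad \imath(V;JZ)=\imath_2+S\ell .$$
Put $u=I(V;T)\in[0,1]$ and $w=\mathbb E\operatorname{Var}(S(\ell-u)|V)$. By (A1),
$$V_j=v_j+\mathbb E\operatorname{Var}\big(S(\alpha_j+\ell)\,\big|\,V\big)=V_j(u)+w .\tag{15}$$
Each pair in $\mathcal A_{\rm N}$ therefore has the marginals of (4) for an affine $\psi$ with slope $u$ and an independent Gaussian intercept of variance $w$. Let $r_{\rm aff}$ be the value obtained by restricting (4) to affine functions with slope in $[0,1]$. By Carathéodory's theorem, $r(\mathcal A_{\rm N};\epsilon,\delta)\le r_{\rm aff}$. It suffices to prove that $r^*>r_{\rm aff}$.

Set $r=r_{\rm aff}$. An affine function of slope $u<1$ can be written as $r+\tau+u(g-\tau)$, and its error coordinate is $Q(2\tau)$. It exceeds $r+\min(g,\tau)$ by
$$u(g-\tau)^++(1-u)(\tau-g)^+ .$$
Let $\tilde\delta(\tau)$ be the smallest leakage coordinate of these functions over $u\in[0,1]$. Then $\tilde\delta$ is continuous on $\mathbb R$, and $\tilde\delta(\tau)>\delta_r(\tau)$ because $v_2>0$.

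Extend it by $\tilde\delta(\pm\infty)=\delta_r(\pm\infty)$. The extension is lower semicontinuous. An affine function of slope 1 has error coordinate 0 or 1, and it does no better than the corresponding endpoint.

Leakage coordinates are uniformly Lipschitz in the intercept. By the definition of $r_{\rm aff}$ and compactness, there is therefore a law of $\tau$ on $[-\infty,\infty]$ with
$$\mathbb E\,Q(2\tau)\le\epsilon,\qquad \mathbb E\,\tilde\delta(\tau)\le\delta .$$
If this law gives positive mass to finite $\tau$, then $\bar\delta_r(\epsilon)\le\mathbb E\,\delta_r(\tau)<\delta$.

Otherwise, $\delta\ge(1-\epsilon)\delta_r(\infty)$. The variable $-G/2+G'/\sqrt8$ has variance $3/16<1/4$, so as $\tau\to-\infty$,
$$\delta_r(\tau)\le Q\big(4(|\tau|-r)/\sqrt3\big)=o\big(1-Q(2\tau)\big).$$
The curve thus passes strictly below the chord between its endpoints. Its convex envelope is then strictly below that chord on $(0,1)$, and again $\bar\delta_r(\epsilon)<\delta$.

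Since $\bar\delta_r(\epsilon)$ is continuous in $r$, Part 1 gives $r^*>r_{\rm aff}$.

*Part 3.* The expansion follows from Corollary 7, because $\min_uV_2(u)=V_2(1/2)=1/8$.

By (15), every optimal $V$ satisfies $V_2\ge\frac18+\frac14\mathbb E(\ell-\frac12)^2$. If $V_2=1/8$, then $\imath(V;T)=1/2$ bit almost surely. The support of each $P_{T|V=v}$ would then have $P_T$-probability $2^{-1/2}$. Since $T$ is binary, both of its values would have probability $2^{-1/2}$, which is impossible. ∎
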